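# Nearly Tight Bounds for Product Sampling in Tucker Core Updates with Missing Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast core tensor updates for Tucker decompositions sample entries from a product distribution. Fahrbach, Ghadiri, and Fu (2021) showed that, for factor matrices with orthonormal columns, this distribution still overestimates the $\lambda$-ridge leverage scores when entries are missing, at a cost of order $1/\lambda$. We determine how far this cost can be reduced for worst-case patterns of missing entries in $I\times\cdots\times I$ tensors of fixed order $N\ge2$, with $0<\lambda\le1$. First, the best overestimate built from $k\le I^{N-1}$ product distributions has worst-case total mass about $\min\{1/\lambda,\,I^{N-1}/k\}$, even if it is chosen with full knowledge of the pattern. Second, if an algorithm accesses the data by adaptively sampling from product distributions conditioned on the observed entries, then about $\min\{\lambda^{-(1-1/N)},\,I^{N-1}\}$ queries are necessary and sufficient for a constant-factor core update. Both lower bounds lose an arbitrarily small constant in the exponent, and they use a core whose size depends only on that constant and on $N$. For matrices, we show that a polynomial lower bound for overestimates first appears at core shape $(3,3)$.

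## 1 Introduction

Alternating least squares fits a Tucker decomposition by updating one block of variables at a time. The update of the core tensor is a ridge regression problem whose design matrix $\mathbf K$ is the Kronecker product of the factors. The leverage scores of $\mathbf K$ form a product distribution, so a row can be drawn one coordinate at a time. Fahrbach et al. (2021) used this to approximate the update from a number of entries that does not depend on the size of the tensor.

In tensor completion, only a set $\Omega$ of entries is observed, and the other rows of $\mathbf K$ are deleted. The scores of the remaining rows no longer factor. Fahrbach et al. (2021, Section 4.2) proved that if the factors have orthonormal columns, then deleting rows increases each $\lambda$-ridge leverage score by a factor of at most $2+1/\lambda$. They noted that their bounds can be pessimistic.

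There are several natural ways to try to do better. One could fit the product distribution to $\Omega$, use a mixture of many product distributions, or choose each distribution after seeing earlier samples. We give nearly matching upper and lower bounds for these approaches.

### 1.1 Our Contributions

Throughout, the order $N\ge2$ is fixed, the factors have orthonormal columns, $0<\lambda\le1$, and $R$ is the number of core entries.

1. We bound the least total mass of an overestimate that is a sum of $k\le I^{N-1}$ product weights (Theorem 3.1). Let $\mu=\min\{1/\lambda,I^{N-1}/k\}$. Mass $O(R\mu)$ always suffices. For every $\gamma>0$, mass $\Omega(\mu(k\mu)^{-\gamma})$ is needed on some instance with a core of constant size. In particular, when $I$ is large, $\mathrm{poly}(1/\lambda)$ product distributions cannot improve the exponent of $1/\lambda$ for all core sizes.

2. We find the smallest core at which a polynomial obstruction appears for $N=2$ (Theorem 3.5). If one factor has at most two columns, then $O(R\log(2/\lambda))$ product weights give mass $O(R)$. With three columns in each factor, the mass can be $\Omega(\lambda^{-2/3}(k\log(2/\lambda))^{-4})$.

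3. We study arbitrary adaptive algorithms whose access to the data is by conditional product sampling. For constant $R$ and $\varepsilon$, we compute a $(1+\varepsilon)$-approximate core with $O(\nu)$ queries, where $\nu=\min\{\lambda^{-(1-1/N)},I^{N-1}\}$, up to logarithmic factors in $1/\lambda$ when $\lambda<I^{-N}$ (Theorem 4.1). For every $\gamma>0$, we show that $\Omega(\nu^{1-\gamma})$ queries are necessary at some constant core size (Theorem 4.2).

The constant core size in the first and third lower bounds depends on $N$ and $\gamma$, and it is very large. The hard sets $\Omega$ are adversarial. Our bounds count mass and queries, and they do not restrict the running time of algorithms with other access to the data.

### 1.2 Related Works

**Tensor Decomposition and Completion.** Product sampling was used for CP decompositions by Cheng et al. (2016), and for Kronecker regression by Diao et al. (2019) and Fahrbach et al. (2021, 2022). Malik (2022) gave a Khatri–Rao product on which the standard product distribution loses a factor exponential in the order. That loss is constant when the order and rank are constant. Ghadiri et al. (2025) reduce completion updates to fully observed ones by a Richardson iteration. Their cost is polynomial in the spectral ratio of the full and masked Gram matrices, whose ridge analogue can be $1+1/\lambda$. Label lower bounds for active regression (Chen and Price, 2019; Gajjar et al., 2026) are at most of order $R/\varepsilon$, which is constant here. We know of no earlier lower bound for product sampling with missing entries.

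**Rectangles in Low-Rank Matrices.** Our planting arguments follow the corruption method from communication complexity (Razborov, 1992). The closest construction is that of Kwan et al. (2022). They apply a polynomial to inner products to obtain $I\times I$ matrices of rank $I^{o(1)}$ whose support needs $I^{1-o(1)}$ rectangles to cover. We also use a polynomial of inner products. However, we need every order $N$, constant rank, a counting inequality for weighted rectangles, and a narrow range of magnitudes. The last requirement is what gives the sharp dependence on $\lambda$. Our rank-three example adapts the Fourier approach of Hatami et al. (2020), and our rank-two bound is in the spirit of Hrubeš (2012).

## 2 Preliminaries

**Notation.** Entries are indexed by $e=(e_1,\dots,e_N)\in[I]^N$. A *slice* fixes one coordinate, and a *mode-$n$ fiber* fixes every coordinate except the $n$-th. We write $w(S)=\sum_{e\in S}w_e$. Unless stated otherwise, hidden constants depend only on $N$ and $\gamma$.

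**Core Updates with Missing Entries.** Let $\mathbf A^{(n)}\in\mathbb R^{I\times R_n}$ have orthonormal columns. Set $\mathbf K=\mathbf A^{(1)}\otimes\cdots\otimes\mathbf A^{(N)}$ and $R=R_1\cdots R_N$, and let $\mathbf k_e^\intercal$ be the $e$-th row of $\mathbf K$. Given a *mask* $\Omega\subseteq[I]^N$ and data $(x_e)_{e\in\Omega}$, the core update minimizes
$$\sum_{e\in\Omega}(\mathbf k_e^\intercal\mathbf g-x_e)^2+\lambda\|\mathbf g\|_2^2 .$$
We denote the minimum by $\mathrm{OPT}$. If a tensor $\mathcal M$ is a sum of $r\le I$ rank-one tensors, then there are factors with $r$ columns and a vector $\mathbf g$ such that $\mathbf K\mathbf g=\mathrm{vec}(\mathcal M)$ and $\|\mathbf g\|_2=\|\mathcal M\|_{\mathrm F}$. An instance can be *padded* to a larger $I$ by adding zero rows to the factors and keeping $\Omega$.

**Ridge Leverage Scores.** Let $\mathbf H_\lambda=\lambda\mathbf I+\sum_{e\in\Omega}\mathbf k_e\mathbf k_e^\intercal$ and $\ell_e=\mathbf k_e^\intercal\mathbf H_\lambda^{-1}\mathbf k_e$. For every $\mathbf g\ne\mathbf 0$,
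$$\frac{(\mathbf k_e^\intercal\mathbf g)^2}{\mathbf g^\intercal\mathbf H_\lambda\mathbf g}\le\ell_e\le\frac{\|\mathbf k_e\|_2^2}{\lambda}.\tag{1}$$
The effective dimension is $d_{\rm eff}=\ell(\Omega)\le R$. For the full mask it equals $R/(1+\lambda)\ge1/2$.

**Product Weights.** A *product weight* is a function $w_e=\prod_n w^{(n)}(e_n)$ with all $w^{(n)}\ge0$. A *level set* is a set $\{e:w_e>t\}$, where $w$ is a product weight and $t>0$. Define
$$m_k=\inf\big\{\hat\ell(\Omega):\ \hat\ell\text{ is a sum of }k\text{ product weights, and }\hat\ell_e\ge\ell_e\text{ for all }e\in\Omega\big\}.$$
Suppose a mixture of $k$ product distributions, conditioned on $\Omega$, is a $\beta$-overestimate in the sense of Fahrbach et al. (2021). This means that it gives each $e\in\Omega$ probability at least $\beta\ell_e/d_{\rm eff}$. Then $m_k\le d_{\rm eff}/\beta$. Their algorithm draws at least $R/\beta\ge m_k$ rows.

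## 3 Overestimating Ridge Leverage Scores by Product Distributions

Two simple overestimates are always available. One is the right side of (1). The other divides the fibers into $k$ groups and handles each group separately. Our first result shows that the better of the two is nearly optimal.

**Theorem 3.1.** *Let $1\le k\le I^{N-1}$ and $\mu=\min\{1/\lambda,\,I^{N-1}/k\}$.*

*(a) Every instance has $m_k\le4^{N-1}R\mu$.*

*(b) For every $\gamma\in(0,1)$ there are $r$ and $c>0$, depending only on $N$ and $\gamma$, with the following property. For all $I\ge r$, $\lambda$, and $k$, some instance with core shape $(r,\dots,r)$ has $m_k\ge c\,\mu\,(k\mu)^{-\gamma}$.*

The lower bound needs a set $Z$ of important entries that no product weight can separate from a set $Y$ of unimportant ones.

**Definition 3.2.** Let $Y,Z\subseteq[I]^N$ be disjoint. We say that $Z$ is *$(\alpha,h)$-hidden by $Y$* if every level set $T$ satisfies $|T\cap Z|\le\alpha|T\cap Y|+h$.

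Integrating this inequality over the thresholds $t\in(0,1)$ shows that every product weight satisfies
$$\sum_{e\in Z}\min\{1,w_e\}\le\alpha\,w(Y)+h.\tag{2}$$

Suppose a low-rank tensor is large on $Z$ and nearly zero on $Y$. If we observe all of $Y$ and a small part of $Z$, then the observed part of $Z$ has large scores. Covering these scores wastes mass on $Y$.

**Lemma 3.3.** *Let $I\ge2$, and let $\mathcal M$ be a sum of $r\le I$ rank-one tensors. Suppose $Z$ is $(\alpha,h)$-hidden by $Y$, and $1\le|M_e|\le B$ on $Z$. If $p\in(0,1]$ satisfies $4k(2ph+3N^2I\ln I)\le p|Z|$, then some instance with core shape $(r,\dots,r)$ has*
$$m_k\ge\frac{|Z|}{8\alpha E},\qquad\text{where }E=\sum_{e\in Y}M_e^2+2pB^2|Z|+\lambda\|\mathcal M\|_{\mathrm F}^2 .$$

The next theorem is our main construction.

**Theorem 3.4.** *For every $\gamma\in(0,1)$ there is an $r$ such that, for all large $I$, there are a sum $\mathcal M$ of $r$ rank-one tensors and disjoint sets $Y,Z\subseteq[I]^N$ satisfying:*

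1. *$|Z|\ge I^{N-\gamma}$;*
2. *$|M_e|\le I^\gamma$ everywhere, $|M_e|\ge1$ on $Z$, and $|M_e|\le I^{-N}$ on $Y$;*
3. *$Z$ is $(I^\gamma,I^{1+\gamma})$-hidden by $Y$.*

Every subset of a fiber is a level set, so the third property is nearly the strongest possible. A level set that avoids $Y$ captures hardly more of $Z$ than a single fiber can.

The proof starts with a Gaussian tensor $f$ of constant rank in which any constant number of entries have a smooth joint density. Entries with $f_e\approx0$ go into $Y$, and entries with $f_e\approx\eta$ are candidates for $Z$. On any fixed subset of a slice, the histogram of $f$ is locally close to a polynomial. This polynomial could vanish at $0$ and still be large at $\eta$. We therefore add random shifts that depend on the digits of the index, which makes this event rare enough for a union bound over all level sets. Multiplying several independent copies then reduces the sampling error. All proofs for this section are in Appendix A.

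### 3.1 Small Cores

The rank in Theorem 3.4 is large, but a polynomial obstruction already appears at rank three.

**Theorem 3.5.** *Let $N=2$.*

*(a) If $\min\{R_1,R_2\}\le2$, then every mask has $m_k=O(R)$ for some $k=O(R\log(2/\lambda))$.*

*(b) For all $\lambda$ and $k$, some instance with core shape $(3,3)$ and $I=O(1/\lambda)$ has $m_k=\Omega\big(\lambda^{-2/3}(k\log(2/\lambda))^{-4}\big)$.*

## 4 Core Tensor Updates by Adaptive Product Sampling

We now allow algorithms that never form an overestimate. The algorithm knows the factors and $\lambda$, and it learns about the mask and the data through queries.

A *query* is a product weight $w$. Each $e\in\Omega$ receives a fresh independent exponential clock of rate $w_e$. The answer is the first entry $e$ to ring, its value $x_e$, and the time. If $w(\Omega)=0$, the answer is the time $\infty$.

The returned entry is thus drawn from $w$ conditioned on $\Omega$. The time plays the role of the number of rejected draws, and the algorithm is not charged for those draws. Entry lookups and uniform samples from the observed part of a slice are special cases.

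### 4.1 An Algorithm Based on Fibers

Any nonnegative function supported on one fiber is a product weight. Within a fiber, we can therefore sample by approximate scores $\tau_e$. A randomly chosen fiber may miss the few fibers that carry large total score. However, by the Loomis–Whitney inequality, little score lies on entries whose fibers are heavy in all $N$ modes. We obtain $\tau$ by repeatedly halving the regularization, as in Kapralov et al. (2014).

Discard the zero rows of the factors. Let $p_e=\|\mathbf k_e\|_2^2/R$, which is a product distribution.

---

**Algorithm 1.** Core tensor update with missing entries. Here $C_0$ is a large absolute constant.

1. Set $j_0\gets\lceil\log_2(1/\lambda)\rceil$ and $\mathbf P\gets2^{j_0}\lambda\mathbf I$.
2. For $j=j_0,\dots,1,0$:
   - Set $\lambda_j\gets2^j\lambda$, $\ \theta\gets2R\,(100R/(\varepsilon\lambda_j))^{1-1/N}$, and $s\gets\lceil C_0N\theta(\ln R+j+1/\varepsilon)\rceil$.
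   - Define $\tau_e=\mathbf k_e^\intercal\mathbf P^{-1}\mathbf k_e$, and define $t_F=1/(\theta\,p(F))$ for each fiber $F$.
   - Run **Trial** $s$ times. Let $c_e$ be $N\theta/(s\tau_e)$ times the number of trials that return $e$.
   - Set $\mathbf P\gets\lambda_j\mathbf I+\sum_ec_e\mathbf k_e\mathbf k_e^\intercal$.
3. Return $\tilde{\mathbf g}=\mathbf P^{-1}\sum_ec_ex_e\mathbf k_e$.

**Trial.**

1. Choose $n\in[N]$ uniformly, and choose a mode-$n$ fiber $F$ with probability $p(F)$.
2. Query $\tau\mathbf 1_F$ twice, obtaining times $t$ and $t'$. Stop unless $t\le t_F<t+t'$. Let $e$ be the entry from the first query.
3. For each $n'<n$, let $F'$ be the mode-$n'$ fiber through $e$. Query $\tau\mathbf 1_{F'}$, and stop unless the time is at most $t_{F'}$.
4. Return $e$.

---

**Theorem 4.1.** *For $\varepsilon\in(0,1]$, Algorithm 1 returns a core with loss at most $(1+\varepsilon)\mathrm{OPT}$ with probability at least $2/3$. It makes*
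$$O\Big(R\,\big(R/(\varepsilon\lambda)\big)^{1-1/N}(\log R+1/\varepsilon)\Big)$$
*queries. A variant has the same guarantee with $O\big(I^{N-1}R\log(2/\lambda)(\log(R/\lambda)+1/\varepsilon)\big)$ queries.*

### 4.2 A Nearly Matching Lower Bound

**Theorem 4.2.** *For every $\gamma\in(0,1)$ there is an $r$ with the following property. Whenever $\nu=\min\{\lambda^{-(1-1/N)},I^{N-1}\}$ is sufficiently large, there are factors with $r$ columns for which $\Omega(\nu^{1-\gamma})$ queries are needed, in the worst case, by any algorithm that achieves loss at most $2\,\mathrm{OPT}$ with probability $2/3$ on all masks and data. This holds even if a query may instead read an entire fiber.*

The proof plants one observed entry of $Z$ among the entries of $Y$. The bound $|M_e|\le I^\gamma$ in Theorem 3.4 makes this entry matter as soon as $\lambda$ is slightly below $I^{-N}$, which gives the exponent $1-1/N$. Both proofs are in Appendix B.

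## 5 Conclusion

For worst-case masks and large constant cores, the $1/\lambda$ cost of a product overestimate persists, up to small losses in the exponent, until grouping fibers is cheaper. Adaptive conditional sampling lowers the exponent to $1-1/N$ and no further. We leave open the exact trade-off at each fixed core shape, and the case of random masks with factors produced by alternating least squares.

## A Missing Analysis from Section 3

### A.1 From Hidden Sets to Hard Masks

**Lemma A.1.** *For $I\ge2$, at most $I^{2N^2u}$ level sets meet at most $u$ slices in each mode.*

*Proof.* There are at most $(I+1)^{Nu}$ choices for the coordinate projections $U_1,\dots,U_N$ of the level set. The weight is positive on $U_1\times\cdots\times U_N$. Absorb the threshold into $w^{(1)}$, so that membership reads $\sum_n\ln w^{(n)}(e_n)>0$. This is a homogeneous halfspace condition on at most $I^N$ points in dimension at most $Nu$. By the Sauer–Shelah lemma, it defines at most $(I^N+1)^{Nu}$ sets. Finally, $(I+1)(I^N+1)\le I^{2N}$. ∎

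*Proof of Lemma 3.3.* Form $Z'$ by keeping each element of $Z$ independently with probability $p$. Let $s=3N^2I\ln I$.

A binomial variable $X$ satisfies $\mathbb E\exp(X)\le\exp(2\mathbb EX)$, so $\Pr(X>2\mathbb EX+s)\le\exp(-s)$. By Lemma A.1 with $u=I$, with probability above $1/2$ every level set has $|T\cap Z'|\le2p|T\cap Z|+s$. Since $p|Z|\ge4s>8$, Chebyshev's inequality gives $p|Z|/2\le|Z'|\le2p|Z|$ with probability above $1/2$. Fix a set $Z'$ with both properties. It is $(2p\alpha,\,2ph+s)$-hidden by $Y$.

Take $\Omega=Y\cup Z'$, and take factors with $\mathbf K\mathbf g=\mathrm{vec}(\mathcal M)$. Then $\mathbf g^\intercal\mathbf H_\lambda\mathbf g\le E$, so (1) gives $\ell_e\ge1/E$ on $Z'$. Let $\hat\ell=w_1+\dots+w_k$ be any overestimate. Applying (2) to each product weight $Ew_j$ gives
$$\frac{p|Z|}2\le|Z'|\le\sum_{j=1}^k\sum_{e\in Z'}\min\{1,E\,(w_j)_e\}\le2p\alpha E\,\hat\ell(Y)+k(2ph+s).$$
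The last term is at most $p|Z|/4$. Hence $\hat\ell(Y)\ge|Z|/(8\alpha E)$. ∎

### A.2 Comparing Two Values on One Slice

**Lemma A.2.** *Fix $a,\zeta\in(0,1)$ and $C\ge1$, and let $\eta=I^{-a}$. For all large $I$, there are vectors $\mathbf u_b\in\mathbb R^D$, indexed by $b\in[I]^{N-1}$, with the following properties.*

1. *The vectors have a common norm of at least one, and neither this norm nor $D$ depends on $I$.*
2. *Each coordinate of $\mathbf u_b$ is a product of functions of the individual indices $b_n$.*
3. *Fix $\delta\in(0,1]$, a set $V\subseteq[I]^{N-1}$, and real offsets $c_b$. Let $f_b=c_b+\langle\mathbf z,\mathbf u_b\rangle$, where $\mathbf z$ is a standard Gaussian vector. With probability at least $1-I^{-C}$,*
$$\#\{b\in V:|f_b-\eta|\le\delta\}\le I^\zeta\Big(\#\{b\in V:|f_b|\le\delta\}+\sqrt{|V|}\Big).$$

*Proof.* Constants in this proof depend on $N,a,\zeta,C$. Set, in order,
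$$\zeta_0=\frac\zeta4,\quad t=\Big\lceil\frac{C+2}{\zeta_0}\Big\rceil,\quad\kappa=\Big\lceil\frac{3Nt}a\Big\rceil,\quad J=\Big\lceil\frac{2\kappa(C+1)}{\zeta_0}\Big\rceil,\quad Q=\big\lceil I^{\zeta_0/(2\kappa)}\big\rceil,\quad\sigma=\eta^{1/3}.$$
Note that $J\ge2t$.

**The vectors.** For a large constant $D_0$, there are unit vectors $\mathbf v_1,\dots,\mathbf v_I\in\mathbb R^{D_0}$, each at distance at least $\sigma^{1/N}$ from the span of any $J$ others. Indeed, independent uniform unit vectors fail with probability $O(I^{J+1}\sigma^{(D_0-J)/N})=o(1)$.

Let $\mathbf t_b=\mathbf v_{b_1}\otimes\cdots\otimes\mathbf v_{b_{N-1}}$. Then $\mathbf t_b$ has distance at least $\sigma$ from the span of any $J$ other vectors $\mathbf t_{b'}$. To see this, choose for each $n$ a unit vector $\mathbf y_n$ with $\langle\mathbf y_n,\mathbf v_{b_n}\rangle\ge\sigma^{1/N}$ that is orthogonal to those $\mathbf v_{b'_n}$ with $b'_n\ne b_n$. The unit vector $\bigotimes_n\mathbf y_n$ is orthogonal to every $\mathbf t_{b'}$ and has inner product at least $\sigma$ with $\mathbf t_b$.

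Encode each $b_n$ injectively by $\lceil2\kappa/\zeta_0\rceil$ digits in $[Q]$. This gives $S=O(1)$ digits $d_1(b),\dots,d_S(b)$ that determine $b$. Define
$$\mathbf u_b=(\mathbf t_b,\,-\mathbf v_{d_1(b)},\dots,-\mathbf v_{d_S(b)}).$$
The first two properties are immediate. Split $\mathbf z=(\mathbf z_0,\mathbf z_1,\dots,\mathbf z_S)$ accordingly, and let $\xi_{s,q}=\langle\mathbf z_s,\mathbf v_q\rangle$.

**Histograms.** Assume $V\ne\emptyset$. For each *class* $(s,q)\in[S]\times[Q]$, let $V_{s,q}=\{b\in V:d_s(b)=q\}$ and
$$X_{s,q}(x)=\#\{b\in V_{s,q}:|f_b+\xi_{s,q}-x|\le\delta\}.$$
This function does not depend on $\mathbf z_s$. We drop the subscripts when the class is fixed. The two counts that we must compare within a class are $X(\xi+\eta)$ and $X(\xi)$.

For $j\in\mathbb Z$, let $P_j$ be the polynomial of degree less than $\kappa$ that interpolates $X$ at $\kappa$ equally spaced points spanning $W_j=[j\eta,(j+2)\eta]$.

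**Step 1: the histogram is close to a polynomial.** Condition on $\mathbf z_1,\dots,\mathbf z_S$. Fix a class, let $j=\lfloor\xi/\eta\rfloor$, and let $x\in\{\xi,\xi+\eta\}\subseteq W_j$. Let $x_l$ be the interpolation nodes, and let $L_l(x)=O(1)$ be their Lagrange coefficients. Then $X(x)-P_j(x)=\sum_{b\in V_{s,q}}\psi(f_b+\xi)$, where
$$\psi(y)=\mathbf 1\{|y-x|\le\delta\}-\sum_lL_l(x)\,\mathbf 1\{|y-x_l|\le\delta\}=O(1).$$
Let $\rho$ be any Gaussian density with standard deviation at least $\sigma$. Its $\kappa$-th derivative is $O(\sigma^{-\kappa-1})$, so the interpolation error formula gives
$$\Big|\int\psi\rho\Big|\le\int_{-\delta}^{\delta}\Big|\rho(x+y)-\sum_lL_l(x)\rho(x_l+y)\Big|\,dy=O(\eta^\kappa\sigma^{-\kappa-1})=O(I^{-Nt}).$$

Expand the $2t$-th moment of $X(x)-P_j(x)$. At most $O(|V|^t)$ terms have no index that occurs exactly once, and each of these is $O(1)$. In any other term, some $b$ occurs exactly once. Given the other variables in that term, $f_b$ is Gaussian with standard deviation at least $\sigma$. The term therefore has expectation $O(I^{-Nt})$.

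Since $|V|\le I^N$, the moment is $O(|V|^t)$. Apply Markov's inequality and a union bound over the $2SQ=O(I)$ choices. With probability $1-O(I^{-C-1})$, every class satisfies
$$|X(x)-P_j(x)|\le I^{\zeta_0}\sqrt{|V|}\qquad\text{for }x\in\{\xi,\xi+\eta\}.\tag{3}$$

**Step 2: few shifts land where the polynomial is small.** Call $x\in[j\eta,(j+1)\eta)$ *bad* for a class if $|P_j(x)|<I^{-\zeta_0}\max_{W_j}|P_j|$. Call the class bad if its own shift $\xi$ is bad.

The inequality of Remez (1936) states that a polynomial $P$ of degree at most $\kappa$ satisfies $\max_W|P|\le(4|W|/|U|)^\kappa\sup_U|P|$ for every interval $W$ and every $U\subseteq W$ of positive measure. Hence the bad points in each interval $[j\eta,(j+1)\eta)$ have measure at most $8\eta I^{-\zeta_0/\kappa}$.

A Gaussian density $\rho$ with standard deviation at least $\sigma\ge\eta$ has total variation at most $1/\eta$. It follows that $\sum_j\eta\sup_{[j\eta,(j+1)\eta)}\rho\le2$. A variable with this density is thus bad with probability at most $16I^{-\zeta_0/\kappa}$.

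Fix $s$ and condition on every block of $\mathbf z$ except $\mathbf z_s$. This fixes the bad points of all classes $(s,q)$. Among any $J$ distinct shifts $\xi_{s,q}$, each has conditional standard deviation at least $\sigma$ given the earlier ones. The probability that at least $J$ classes $(s,q)$ are bad is therefore at most
$$Q^J\big(16I^{-\zeta_0/\kappa}\big)^J=O(I^{-C-1}).$$

**Step 3: summing over classes.** With probability at least $1-I^{-C}$, inequality (3) holds and each $s$ has fewer than $J$ bad classes. A class that is not bad then satisfies
$$X(\xi+\eta)\le I^{\zeta_0}|P_j(\xi)|+I^{\zeta_0}\sqrt{|V|}\le I^{\zeta_0}X(\xi)+2I^{2\zeta_0}\sqrt{|V|}.$$
At most $J^S$ indices $b$ belong only to bad classes, and each $b$ belongs to $S$ classes. The count near $\eta$ is thus at most
$$J^S+S\,I^{\zeta_0}\,\#\{b\in V:|f_b|\le\delta\}+2SQ\,I^{2\zeta_0}\sqrt{|V|}.$$
For large $I$ we have $Q\le I^{\zeta_0}$, and the claim follows. ∎

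### A.3 The Hard Tensor

*Proof of Theorem 3.4.* Set
$$\zeta=\gamma/4,\quad L=\lceil\log_2(N/\zeta)\rceil,\quad\delta=I^{-\gamma/(2L)},\quad d=\lceil2L(N+1)/\gamma\rceil,\quad\eta=\delta^{1/d}.$$
Take the vectors from Lemma A.2 for this $\eta$ and $\zeta$, with $C=2N^2+2$. Draw independent standard Gaussian vectors $\mathbf z_{l,n,i}$ for $l\in[L]$, $n\in[N]$, and $i\in[I]$. Write $e_{-n}$ for $e$ with its $n$-th coordinate removed. Define
$$f^l_e=\sum_{n=1}^N\langle\mathbf z_{l,n,e_n},\mathbf u_{e_{-n}}\rangle,\qquad M_e=\prod_{l=1}^L\big(2f^l_e/\eta\big)^d,$$
$$Y=\{e:|f^l_e|\le\delta\text{ for some }l\},\qquad Z=\{e:|f^l_e-\eta|\le\delta\text{ for all }l\}.$$
Each $f^l$ is a sum of $ND$ rank-one tensors, so $\mathcal M$ is a sum of $r=(ND)^{dL}$ of them. For large $I$ we have $\delta\le\eta/3$. Hence $Y$ and $Z$ are disjoint, and $|M_e|\ge1$ on $Z$.

**Properties 1 and 2.** Each $f^l_e$ is a centered Gaussian of constant variance, so $\Pr(e\in Z)=\Theta(\delta^L)=\Theta(I^{-\gamma/2})$. Since $|Z|\le I^N$, Property 1 holds with probability $\Omega(I^{-\gamma/2})$.

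With probability $1-O(I^{-2})$, all $|f^l_e|$ are at most $\ln I$. In that case $|M_e|\le(2\ln I)^{dL}I^{\gamma/2}\le I^\gamma$ everywhere, and $|M_e|\le\delta^dI^\gamma\le I^{-N}$ on $Y$.

**One slice.** Let $A=4I^{3\zeta}$. Call a subset $V$ of a slice *exceptional* if $|V\cap Z|>A(|V\cap Y|+1)$. Fix a subset $V$ of the slice $e_n=i$, and condition on the Gaussian vectors of all other modes.

Let $V_0=V$ and $V_l=\{e\in V_{l-1}:|f^l_e-\eta|\le\delta\}$, and put $y=|V\cap Y|$. The set $V_{l-1}$ is independent of $\mathbf z_{l,n,i}$. By Lemma A.2, with probability at least $1-LI^{-C}$,
$$|V_l|\le I^\zeta\big(y+\sqrt{|V_{l-1}|}\big)\qquad\text{for all }l\in[L].$$
Put $G=4I^{2\zeta}(y+1)$ and $s_l=\max\{1,|V_l|/G\}$. Then $|V_l|\le\frac G2+\frac G2\sqrt{s_{l-1}}$, so $s_l\le\sqrt{s_{l-1}}$. It follows that $s_L\le I^{N2^{-L}}\le I^\zeta$, and so $|V\cap Z|=|V_L|\le A(y+1)$.

Thus $V$ is exceptional with conditional probability at most $LI^{-C}$. For subsets of distinct slices of mode $n$, these events are conditionally independent.

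**All level sets.** Let $\mathrm{sl}(T)\le NI$ be the number of slices that meet $T$. Suppose some level set violates
$$|T\cap Z|\le A\big(|T\cap Y|+\mathrm{sl}(T)\big),\tag{4}$$
and take a smallest such $T$. Deleting a slice that meets $T$ leaves a smaller level set, which satisfies (4) and meets fewer slices. By subtraction, every nonempty intersection of $T$ with a slice is exceptional.

Now fix any nonempty level set, and let $u$ be the largest number of slices that it meets in one mode. Its $u$ intersections in that mode are all exceptional with probability at most $(LI^{-C})^u$. By Lemma A.1, inequality (4) fails for some level set with probability at most
$$\sum_{u\ge1}I^{2N^2u}(LI^{-C})^u=O(I^{-2}).$$
Since $NA\le I^\gamma$ for large $I$, inequality (4) implies Property 3. The failure probabilities $O(I^{-2})$ are smaller than the probability of Property 1, so all three properties hold together with positive probability. ∎

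### A.4 The Trade-off for Overestimates

*Proof of Theorem 3.1.* (a) By (1), the product weight $\|\mathbf k_e\|_2^2/\lambda$ is an overestimate. Its total mass is at most $R/\lambda$.

For the other bound, split each of the first $N-1$ modes into $\lfloor k^{1/(N-1)}\rfloor$ nearly equal intervals. This partitions $[I]^{N-1}$ into at most $k$ boxes, each of size at most $4^{N-1}I^{N-1}/k$. For each box $U$, use the product weight
$$(b,i)\mapsto\mathbf 1_U(b)\cdot\ell\big((U\times\{i\})\cap\Omega\big).$$
The sum of these weights dominates $\ell$ on $\Omega$, and its mass is at most $d_{\rm eff}\max_U|U|$.

(b) Let $\gamma_0=\gamma/7$, $I_0=\lceil(k\mu)^{1/(N-1)}\rceil$, and $p=I_0^{3\gamma_0}/\mu$. Then $I_0\le\min\{I,2k\mu\}$. If $I_0$ is below a suitable constant or if $p>1$, then $\mu(k\mu)^{-\gamma}=O(1)$. In that case the full mask suffices, since it has $m_k\ge1/2$.

Otherwise, apply Theorem 3.4 with parameter $\gamma_0$ and side $I_0$. From $\mu\le I_0^{N-1}/k$ we get $p|Z|\ge kI_0^{1+2\gamma_0}$. So the hypothesis of Lemma 3.3 holds with $\alpha=B=I_0^{\gamma_0}$ and $h=I_0^{1+\gamma_0}$. Since $\lambda\le1/\mu\le p$, we have $E\le4pI_0^{N+2\gamma_0}$. Therefore
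$$m_k\ge\frac{I_0^{N-\gamma_0}}{32\,p\,I_0^{N+3\gamma_0}}=\frac{\mu I_0^{-\gamma}}{32}\ge\frac{\mu(k\mu)^{-\gamma}}{64}.$$
Padding to side $I$ completes the proof. ∎

### A.5 Ranks Two and Three

*Proof of Theorem 3.5(a).* Assume $R_1\le2$, and let $\mathbf a_i$ and $\mathbf b_j$ be the rows of the two factors. Write $\mathbf H_\lambda^{-1}$ as a sum of $R$ positive semidefinite rank-one matrices. Reshaping their vectors gives
$$\ell_{ij}=\sum_{s=1}^R\langle\mathbf a_i,\mathbf G_s\mathbf b_j\rangle^2,\qquad\sum_s\|\mathbf G_s\|_{\mathrm F}^2\le R/\lambda.$$
Fix $s$. Its term equals $\|\mathbf a_i\|^2\|\mathbf G_s\mathbf b_j\|^2\sin^2\Delta_{ij}$, where $\Delta_{ij}\in[0,\pi/2]$ is the distance on $\mathbb R/\pi\mathbb Z$ between an angle depending on $i$ and an angle depending on $j$.

For $l\ge3$, cut this circle into half-open arcs of length $\omega_l=\pi2^{-l}$, and color them cyclically with eight colors. Let $\chi_l(i,j)$ indicate that the two angles have colors that are neither equal nor cyclically adjacent. Then $\chi_l$ is a sum of eight product weights. It equals zero if $\Delta_{ij}<\omega_l$, and it equals one if $2\omega_l\le\Delta_{ij}\le4\omega_l$.

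Sum from $l=3$ to the first $l$ with $4\omega_l^2\le\lambda$. This gives
$$\sin^2\Delta_{ij}\le\lambda+16\sum_l\omega_l^2\chi_l(i,j)\le\lambda+O(\sin^2\Delta_{ij}).$$
Substituting the middle expression for each $s$ yields an overestimate with $O(R\log(2/\lambda))$ terms. Its mass on $\Omega$ is at most $O(d_{\rm eff})+\lambda R_1\sum_s\|\mathbf G_s\|_{\mathrm F}^2=O(R)$. ∎

*Proof of Theorem 3.5(b).* Let $q=\lceil3\lambda^{-1/3}\rceil$ and $b=\lfloor c_0q^2/(k\ln q)^2\rfloor$, where $c_0>0$ is a small constant. If $b<q$, then the claimed bound is $O(1)$ and the full mask suffices. So assume $q\le b\le q^2$.

Index rows by $(x,y)$ and columns by $(u,v)$, both in $[q]\times[4q^2]$, so that $I=4q^3$. The matrix $f=ux+v-y$ has rank at most three. Set
$$\mathcal M=f/b,\qquad Y=\{0\le f<q\},\qquad Z=\{b\le f<b+q\}.$$
Counting pairs $(y,v)$ for fixed $x$, $u$, and $f$ gives $|Y|\le4q^5$ and $2q^5\le|Z|\le4q^5$.

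We first bound the spectral norm of $\mathbf W=\mathbf 1_Z-\mathbf 1_Y$. Its entries are $\psi(f)$ for a function $\psi$ on $\mathbb Z$. For $0<|\vartheta|\le1/2$, the Fourier transform of $\psi$ satisfies
$$|\hat\psi(\vartheta)|=O\big(\min\{q,1/|\vartheta|\}\min\{1,b|\vartheta|\}\big).$$
Parseval's identity in $y$ and $v$ gives $\|\mathbf W\|_2\le\sup_\vartheta|\hat\psi(\vartheta)|\,\|\mathbf E_\vartheta\|_2$, where $\mathbf E_\vartheta=(\exp(2\pi\mathrm i\vartheta xu))_{x,u\in[q]}$.

The large sieve (Montgomery and Vaughan, 1973) states that rows whose frequencies $\vartheta x$ are $\Delta$-separated modulo one form a matrix of squared norm at most $q+1/\Delta$. Applying it to blocks of $\lfloor1/|\vartheta|\rfloor$ consecutive rows gives
$$\|\mathbf E_\vartheta\|_2^2\le(q+1/|\vartheta|)(1+2q|\vartheta|).$$
The product $|\hat\psi(\vartheta)|\,\|\mathbf E_\vartheta\|_2$ is therefore $O(q\sqrt b)$ for $|\vartheta|\le1/q$, and $O(q^{3/2})$ otherwise. Hence $\|\mathbf W\|_2=O(q\sqrt b)$.

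After sorting rows and columns by weight, a level set is a staircase. Remove the rectangle whose corner is the last entry of the middle row. What remains is two staircases on disjoint rows and columns, each with at most half of the rows. Recursing partitions the level set into $O(\log I)$ families of rectangles, and within a family no two rectangles share a row or a column.

By Cauchy–Schwarz, the sum of $\mathbf W$ over one family is at most $I\|\mathbf W\|_2$. So $Z$ is $(1,h)$-hidden by $Y$, with $h=O(q^4\sqrt b\ln q)=O(\sqrt{c_0}\,q^5/k)$.

Apply Lemma 3.3 with $B=2$ and $p=(q/b)^2$. Its hypothesis holds for small $c_0$, by the bound on $h$ and because $p|Z|\ge2q^3(k\ln q)^4/c_0^2$. Since $|f|\le5q^2$ and $\lambda\le64q^{-3}$, all three terms of $E$ are $O(q^7/b^2)$. Thus $m_k=\Omega(b^2/q^2)=\Omega(q^2/(k\ln q)^4)$. ∎

## B Missing Analysis from Section 4

*Proof of Theorem 4.1.* In round $j$, write $\mathbf H=\mathbf H_{\lambda_j}$, and let $\ell$ denote the scores for $\lambda_j$. We maintain the invariant that $\frac12\mathbf H\preceq\mathbf P\preceq3\mathbf H$ at the start of the round. It holds initially because $\lambda_{j_0}\ge1$ and $\mathbf K^\intercal\mathbf K=\mathbf I$. It implies $\ell_e/3\le\tau_e\le2\ell_e$.

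**One trial.** For a fiber $F$, let $y_F=\tau(F\cap\Omega)\,t_F$. Given $F$, step 2 continues with a particular $e\in F\cap\Omega$ with probability
$$\int_0^{t_F}\tau_e\exp\big(-\tau(F\cap\Omega)t\big)\exp\big(-\tau(F\cap\Omega)(t_F-t)\big)\,dt=\tau_et_F\exp(-y_F).$$
Let $y_n(e)$ be the value of $y_F$ on the mode-$n$ fiber through $e$. Since $p(F)t_F=1/\theta$, a trial returns $e\in\Omega$ with probability
$$\frac{\tau_e}{N\theta}\sum_{n}\exp(-y_n(e))\prod_{n'<n}\big(1-\exp(-y_{n'}(e))\big)=\frac{\tau_e}{N\theta}(1-d_e),$$
where $d_e=\prod_n(1-\exp(-y_n(e)))\le\prod_ny_n(e)^{1/(N-1)}$.

The functional Loomis–Whitney inequality (Finner, 1992) concerns a product distribution and nonnegative functions $y_n$ that do not depend on coordinate $n$. It states that $\mathbb E\prod_ny_n^{1/(N-1)}\le\prod_n(\mathbb Ey_n)^{1/(N-1)}$. Under $p$ we have $\mathbb Ey_n=\tau(\Omega)/\theta\le2R/\theta$. Using (1),
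$$\sum_{e\in\Omega}d_e\ell_e\le\frac R{\lambda_j}\sum_ep_ed_e\le\frac R{\lambda_j}\Big(\frac{2R}\theta\Big)^{N/(N-1)}=\frac\varepsilon{100}.\tag{5}$$

**The invariant.** We have $\mathbb Ec_e=1-d_e$. By (5), the updated matrix $\mathbf H^{-1/2}\mathbf P\mathbf H^{-1/2}$ has expectation within $1/100$ of $\mathbf I$ in spectral norm. Its random part is a sum of independent positive semidefinite matrices. Each has norm at most $\rho=3N\theta/s$, and their expectations sum to at most $\mathbf I$.

For such a sum, the matrix Bernstein inequality (Tropp, 2012) bounds the probability of a deviation of $1/4$ by $2R\exp(-1/(35\rho))$. This is at most $2^{-j}/20$ when $C_0$ is large. Outside this event, $\frac12\mathbf H\preceq\mathbf P\preceq\frac32\mathbf H$. The invariant for the next round follows from $\mathbf H_{\lambda_j/2}\preceq\mathbf H_{\lambda_j}\preceq2\mathbf H_{\lambda_j/2}$. The total failure probability is at most $1/10$.

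**The output.** Let $\mathbf g_*$ be the optimal core, and let $r_e=x_e-\mathbf k_e^\intercal\mathbf g_*$. The normal equations give $\sum_{e\in\Omega}r_e\mathbf k_e=\lambda\mathbf g_*$. After the last round, we therefore have
$$\mathbf P(\tilde{\mathbf g}-\mathbf g_*)=\mathbf v,\qquad\text{where }\mathbf v=\sum_{e\in\Omega}(c_e-1)r_e\mathbf k_e.$$
When $\mathbf P\succeq\frac12\mathbf H$, the excess loss $\|\mathbf H^{1/2}(\tilde{\mathbf g}-\mathbf g_*)\|_2^2$ is at most $4\|\mathbf H^{-1/2}\mathbf v\|_2^2$. We bound the bias by Cauchy–Schwarz and the variance by the second moment:
$$\mathbb E\|\mathbf H^{-1/2}\mathbf v\|_2^2\le\Big(\sum_{e\in\Omega}d_e\ell_e+\frac{3N\theta}s\Big)\sum_{e\in\Omega}r_e^2\le\frac{\varepsilon}{50}\mathrm{OPT}.$$
By Markov's inequality, the overall failure probability is at most $1/10+4/50$. A trial makes at most $N+1$ queries, and $\theta$ in round $j$ is at most $2^{-j/2}$ times its value in round $0$. Summing over the rounds gives the first bound.

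**The variant.** Set $\theta=200R/\varepsilon$ in every round, and replace the trial as follows. Query $\tau\mathbf 1_F$ for all $I^{N-1}$ mode-$1$ fibers, and return the earliest entry if its time is at most $1/(N\theta)$. With $y=\tau(\Omega)/(N\theta)$, this returns $e$ with probability $\tau_e(1-d_e)/(N\theta)$, where every $d_e$ equals
$$d=1-\frac{1-\exp(-y)}y\le y\le\frac\varepsilon{100}.$$

Because $d_e$ is the same for all $e$, we can bound the two biases directly. The normalized matrix has bias at most $d$. The squared bias of $\mathbf H^{-1/2}\mathbf v$ is at most $d^2\sum_er_e^2$. The analysis above therefore applies unchanged.

To avoid paying for trials that return nothing, we simulate them in batches. Suppose one pass over the fibers reports the earliest time $t$ and entry $e$. Record $\lfloor N\theta t\rfloor$ empty trials, followed by one trial that returns $e$. By memorylessness, this has the correct distribution. A round now takes at most $1+sy=O(R(\ln R+j+1/\varepsilon))$ passes in expectation, as long as the invariant holds. Aborting at ten times the sum of these bounds adds at most $1/10$ to the failure probability, which stays below $1/3$. This gives the second bound. ∎

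*Proof of Theorem 4.2.* Let $\gamma_0=\gamma/4$, $u=\nu^{1/(N-1)}=\min\{\lambda^{-1/N},I\}$, and $I_0=\lfloor u^{1-2\gamma_0}\rfloor$. Take $\mathcal M$, $Y$, and $Z$ from Theorem 3.4 with parameter $\gamma_0$ and side $I_0$. Choose factors with $\mathbf K\mathbf g=\mathrm{vec}(\mathcal M)$, and pad them to side $I$.

Choose $z\in Z$ and a sign $\sigma$ independently and uniformly. Let $\Omega=Y\cup\{z\}$, with $x_e=0$ on $Y$ and $x_z=\sigma M_z$. For large $\nu$, the core $\sigma\mathbf g$ shows that
$$\mathrm{OPT}\le\sum_{e\in Y}M_e^2+\lambda\|\mathcal M\|_{\mathrm F}^2\le I_0^{-N}+u^{-N}I_0^{N+2\gamma_0}\le I_0^{-N}+u^{-2\gamma_0}<\tfrac12.$$
A core whose prediction at $z$ does not have the sign of $x_z$ has loss at least one. A successful algorithm must therefore recover this sign.

Suppose the algorithm makes at most $q$ queries. Couple its run with a *reference run* on mask $Y$ and zero data, using the same random bits and the same clocks on $Y$. The reference run is independent of $(z,\sigma)$. The two runs agree until a query reveals $z$.

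Consider a query $w$ of the reference run. If $w(Y)>0$, rescale so that $w(Y)=1$, which does not affect which clock rings first. The clock of $z$ rings first with probability $w_z/(1+w_z)\le\min\{1,w_z\}$. By (2), the average of this probability over $z$ is at most
$$\frac{I_0^{\gamma_0}+I_0^{1+\gamma_0}}{|Z|}\le2I_0^{1+2\gamma_0-N}.$$
If $w(Y)=0$, the support of $w$ is a level set that avoids $Y$, so it contains at most $I_0^{1+\gamma_0}$ elements of $Z$. A fiber contains at most $I_0$ elements of $Z$. The same bound thus holds for every query.

The output of the reference run has the correct sign at $z$ with probability at most $1/2$. Hence $2/3\le1/2+2qI_0^{1+2\gamma_0-N}$, and
$$q\ge\frac{I_0^{N-1-2\gamma_0}}{12}=\Omega\big(u^{(N-1)(1-2\gamma_0)^2}\big)=\Omega(\nu^{1-\gamma}).\qquad∎$$
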